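# How Much Isolation Can Discrete Hit-and-Run Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete Hit-and-Run (DHR) was introduced by Baumert et al. to sample from sets of lattice points that may be isolated from one another. We study the best performance it can achieve on a set $S\subseteq\{1,\ldots,L\}^n$ with a prescribed amount of isolation. For fixed $r$ and $L$, if all points of $S$ are at $l_1$ distance at least $r$ from one another, then the relaxation time is $\Omega(n^{\lceil r/2\rceil})$ for every target distribution. Extended BCH codes with the uniform target attain this order. Much more is possible if only one point must be at distance $r$ from the rest. For fixed $L$, some such set mixes in polynomial time if and only if $r=O(n^{1-1/\ell}(\log n)^{1/\ell})$, where $\ell=\lceil L/2\rceil$. When $L$ is polynomially bounded and grows faster than $\log n$, the threshold is asymptotic to $nL/\sqrt{4\pi\log n}$.

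## 1 Introduction

We study the problem of sampling from a distribution $\pi>0$ on a subset $S$ of the integer cube $H=\{1,\ldots,L\}^n$, when $S$ and $\pi$ are accessible only through oracles. The feasible regions of black-box optimization problems need not be connected, so a sampler for this problem must be able to cross gaps. Baumert, Ghate, Kiatsupaibul, Shen, Smith and Zabinsky [2] designed Discrete Hit-and-Run (DHR) for this purpose. It replaces the random line of continuous Hit-and-Run with a pair of random walks, and it converges to $\pi$ on every $S$.

The cost of crossing a gap is less well understood. Write $d(x,y)$ for the $l_1$ distance. The *isolation index* of a point and of a set are defined in [2] by
$$\mathcal I_x(S)=\min_{y\in S\setminus\{x\}}d(x,y),\qquad \mathcal I(S)=\max_{x\in S}\mathcal I_x(S).$$
For a grid of spacing $r$, the mixing time bound in [2] has degree at least $r+3$ in $n$. For the diagonal of the cube, whose isolation index is $n$, it exceeds $n^n$. Baumert et al. therefore suggest, as a rule of thumb, that an isolation index growing with $n$ signals poor performance. Since their theorems bound the mixing time from above, they leave open whether a better analysis, or a favorable choice of $S$ and $\pi$, can avoid this cost.

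To our knowledge, later work does not answer this question. Mete et al. [14] replace the random walks by fixed patterns and bound the performance of the resulting chains. Continuous Hit-and-Run has an extensive theory on convex bodies [3, 9, 13], and a slow example is known for its coordinate version [10], but convex bodies have no gaps.

We answer the question for two notions of isolation. Let $T_{\rm all}(r)$ be the infimum of the relaxation time of DHR over all pairs $(S,\pi)$ such that $\mathcal I_x(S)\ge r$ for *every* $x\in S$. Let $T_{\rm one}(r)$ be the infimum over pairs with $\mathcal I(S)\ge r$. A lower bound on either quantity applies to every instance in its class.

Our first result is that, for fixed $r$ and $L$,
$$T_{\rm all}(r)=\Theta\big(n^{\lceil r/2\rceil}\big).$$
The lower bound (Theorem 4.1) is explicit in $n$, $L$ and $r$. It shows in particular that the diagonal does require exponential time for fixed $L$. The upper bound (Theorem 4.3) is attained by an extended BCH code, on which DHR mixes from every initial state in $O(n^{\lceil r/2\rceil}\log n)$ steps.

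Our second result locates the largest isolation index compatible with polynomial mixing. For fixed $L$ and $\ell=\lceil L/2\rceil$,
$$T_{\rm one}(r)\le n^{O(1)}\quad\Longleftrightarrow\quad r=O\big(n^{1-1/\ell}(\log n)^{1/\ell}\big)$$
(Theorem 5.3). If $L/\log n\to\infty$ and $L\le n^{O(1)}$, the threshold is within a factor $O(\sqrt{\log n})$ of the diameter of $H$, and we find its leading constant (Theorem 5.4). Thus a growing isolation index is not by itself an obstruction. The rule of thumb becomes a theorem when the isolated points carry enough probability (Proposition 5.1).

Several ingredients have precedents. Our count of the feasible points near a lattice point is the one behind Johnson's bound for codes [7]. Comparing the mean squared jump of a Metropolis chain with the variance of its target is a standard method; see [5] for arbitrary targets. Kaufman and Litsyn [8] proved that dual BCH codes are locally testable, and local testability is known to give spectral gaps for Cayley graphs on the dual code [1, 6]. This explains why BCH codes are good candidates. We use a direct entropy argument, which handles DHR itself and also bounds the mixing time from the worst initial state. Finally, Morris and Sinclair [15] reordered coordinates to keep canonical paths feasible, and we use a simple form of that idea.

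Section 2 describes DHR and proves two random walk estimates. Section 3 collects the facts about mixing that we need. Sections 4 and 5 treat $T_{\rm all}$ and $T_{\rm one}$, and Section 6 concludes.

## 2 Discrete Hit-and-Run

Throughout, $n\ge3$, $L\ge2$ and $|S|\ge2$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. For a vector $\xi$, $|\xi|$ is its Euclidean norm. In numerical constants, $\pi$ has its usual meaning.

**Discrete Hit-and-Run (DHR) Algorithm [2].** From $x\in S$:

1. Run two independent simple random walks on $Z^n$ from $x$, the **forward** and **backward walks**. Stop each at its last point before leaving $H$, and join them at $x$ into one list.
2. The entries of the list that lie in $S$, counted with multiplicity, form the **segment**. Choose a **candidate** $y$ uniformly from the segment.
3. Move to $y$ with probability $\min\{1,\pi(y)/\pi(x)\}$, and otherwise stay at $x$.

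Let $Q=\{q_{xy}\}$ be the transition matrix of steps 1 and 2. The proof of Theorem 2.1 in [2] shows that
$$q_{xy}=\sum_B w_B\,m_B(x)m_B(y),$$
where $B$ ranges over lists, $w_B\ge0$, and $m_B(x)$ is the multiplicity of $x$ in $B$. Hence $Q$ is symmetric and positive semidefinite. Corollary 2.6 of [2] states that
$$q_{xy}\ge\frac1{8n^2L^2}\quad\text{whenever }x,y\in S\text{ and }d(x,y)=1.\tag{1}$$

Let $G(\xi)$ be the expected number of visits to $\xi$ by an unstopped simple random walk from the origin. It satisfies $G(\xi)\le G(0)$ and is invariant under permutations and sign changes of the coordinates. We will sometimes run the walk in continuous time with jump rate one. Its coordinate displacements at time $t$ are then independent copies of $Y_{t/n}$, where $Y$ is the rate one simple random walk on $Z$ started at $0$.

**Lemma 2.1.** *For $R\ge1$,*
$$\sum_\xi G(\xi)e^{-|\xi|^2/R^2}\le48R^2.$$
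*In particular, $G(0)\le48$ and $\sum_{|\xi|\le R}G(\xi)\le CR^2$. Moreover, a walk started in $\{1,2\}^n$ visits that set at most $96$ times in expectation.*

*Proof.* Let $\Theta$ be a centered normal variable of variance $2/R^2$, reduced modulo $2\pi$ to $[-\pi,\pi]$. Since $Y_s$ is integer valued and $Ee^{i\theta Y_s}=e^{-s(1-\cos\theta)}$,
$$\psi(s):=Ee^{-Y_s^2/R^2}=Ee^{-s(1-\cos\Theta)}.$$
The density of $\Theta$ is at most $R/(2\sqrt\pi)+1/(2\pi)\le R/2$. Thus $R|\Theta|$ stochastically dominates a uniform variable on $[0,1]$. Using $1-\cos\theta\ge2\theta^2/\pi^2$ and writing $a=2s/(\pi^2R^2)$, we get
$$\psi(s)\le\int_0^1e^{-av^2}dv\le\int_0^1\Big(1+\frac{2av^2}3\Big)^{-3/2}dv=\Big(1+\frac{2a}3\Big)^{-1/2}\le\Big(1+\frac s{8R^2}\Big)^{-1/2}.$$
The sum in the lemma equals $\int_0^\infty\psi(t/n)^ndt$, which is at most $16nR^2/(n-2)\le48R^2$.

By symmetry, the expected number of visits in the last assertion is $\int_0^\infty P(Y_{t/n}\in\{0,1\})^ndt$. Since
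$$P(Y_s\in\{0,1\})=P(Y_s=0)+\tfrac12P(|Y_s|=1)\le Ee^{-Y_s^2/2},$$
the case $R^2=2$ applies. □

The next lemma bounds the probability of proposing $y$ by the expected time spent on a sphere around $y$.

**Lemma 2.2.** *Let $x,y\in S$ and $1\le j\le\min\{n,d(x,y)\}$. Then*
$$q_{xy}\le2\binom{2n}{j}^{-1}\sum_{v\in H:\ d(v,y)=j}G(v-x).$$

*Proof.* At distance $i$ from $y$, a step decreases the distance by one with probability at most $i/(2n)$, and otherwise increases it by one. Put
$$\rho_0=1,\qquad\rho_i=\rho_{i-1}\frac{i}{2n-i},\qquad\varphi(i)=\sum_{l=i}^{j-1}\rho_l.$$
Then $\varphi$ of the distance is a supermartingale until the distance reaches $0$ or $j$. So from distance $j-1$, the walk reaches $y$ before distance $j$ with probability at most $\varphi(j-1)/\varphi(0)\le\rho_{j-1}$. From distance $j$, the probability of stepping inward and then reaching $y$ without returning to distance $j$ is at most
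$$\frac j{2n}\rho_{j-1}=\binom{2n}j^{-1}.$$

A stopped walk that visits $y$ must make such a passage from some $v\in H$ with $d(v,y)=j$. Sum over $v$ and over the starting time of the passage. The factor $2$ accounts for the two walks. □

## 3 Review of Relaxation and Mixing Times

DHR is ergodic and reversible with respect to $\pi$ [2]. Let $\lambda_1$ be its second largest eigenvalue, $\gamma=1-\lambda_1$ its spectral gap, and $t_{\rm rel}=1/\gamma$ its *relaxation time*. The gap is the largest constant such that, for all $f$,
$$\gamma\operatorname{Var}_\pi(f)\le\frac12\sum_{x,y\in S}\min\{\pi(x),\pi(y)\}\,q_{xy}\,(f(x)-f(y))^2.\tag{2}$$
For the indicator of a point $x$, this reads
$$\gamma\,\pi(x)(1-\pi(x))\le\sum_{y\ne x}\min\{\pi(x),\pi(y)\}\,q_{xy}.\tag{3}$$

Let $\Delta(t)$ be the variation distance from $\pi$ after $t$ steps, maximized over initial states. The *mixing time* is $\tau(\epsilon)=\min\{t:\Delta(t)\le\epsilon\}$. We use the following standard bounds [11, Section 12.2]:
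$$|\lambda_1|^t\le2\Delta(t),\qquad\tau(1/4)\ge(t_{\rm rel}-1)\log2.\tag{4}$$
When $\pi$ is uniform, the transition matrix is $Q$, which has no negative eigenvalues. In that case
$$\tau(\epsilon)\le\lceil t_{\rm rel}\log(|S|/\epsilon)\rceil.\tag{5}$$

All our examples have uniform targets, and $\log|S|\le n\log L$. By (4) and (5), our thresholds for polynomial relaxation time are therefore also thresholds for polynomial mixing time.

## 4 DHR Mixing Time When Every Point Is Isolated

We begin with a lower bound that assumes nothing about $\pi$, and nothing about $S$ beyond its minimum distance.

**Theorem 4.1.** *Let $1\le k\le n$, and suppose that distinct points of $S$ are at distance at least $2k-1$. Then, for every target $\pi$,*
$$t_{\rm rel}\ge\frac{c}{k^6L^2}\binom{2n}k.$$

*Proof.* Let $z\in R^n$ be the mean of $\pi$. Apply (2) to each coordinate function and add the results. Charging each pair of points to a member farthest from $z$ gives
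$$\gamma\sum_x\pi(x)|x-z|^2\le\sum_x\pi(x)J(x),\qquad J(x)=\sum_{y\in S:\ |y-z|\le|x-z|}q_{xy}|y-x|^2.$$
It therefore suffices to prove that, for each $x\in S$,
$$J(x)\le Ck^6L^2\binom{2n}k^{-1}|x-z|^2.\tag{6}$$

Fix $x$ and put $u=x-z$, so that $|u_i|\le L$ for all $i$. A displacement $\xi=y-x$ is counted in $J(x)$ only if $|\xi|^2\le-2\langle u,\xi\rangle$. Let $F(\xi)=|\xi|^2$ when this inequality holds, and $F(\xi)=0$ otherwise. For $\xi\ne0$ and $p\in\{1,3\}$,
$$F(\xi)\le\frac{4^p\langle u,\xi\rangle^{2p}}{|\xi|^{4p-2}}.\tag{7}$$
For $\zeta\in Z^n$, define
$$\mathcal N(\zeta)=\{\eta\in Z^n:\|\eta\|_1=k,\ x+\zeta+\eta\in S\setminus\{x\}\},\qquad\Psi(\zeta)=\sum_{\eta\in\mathcal N(\zeta)}F(\zeta+\eta).$$
Lemma 2.2 with $j=k$ yields
$$J(x)\le2\binom{2n}k^{-1}\sum_\zeta G(\zeta)\Psi(\zeta).\tag{8}$$

We now use the minimum distance. Distinct $\eta,\eta'\in\mathcal N(\zeta)$ cannot satisfy $\eta_i\eta_i'>0$ for any $i$, since that would give $\|\eta-\eta'\|_1\le2k-2$. Thus each coordinate belongs to the support of at most two members of $\mathcal N(\zeta)$. In particular, $|\mathcal N(\zeta)|\le2n$. Each member satisfies $|\langle u,\eta\rangle|\le kL$ and $\langle u,\eta\rangle^2\le k^2\sum_{i:\eta_i\ne0}u_i^2$, so
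$$\sum_{\eta\in\mathcal N(\zeta)}\langle u,\eta\rangle^{2p}\le2k^{2p}L^{2p-2}|u|^2.$$
Put $b=|\zeta|+k$. For $\eta\in\mathcal N(\zeta)$ we have $|\zeta+\eta|\ge1$, and hence $b\le|\zeta+\eta|+2k\le3k|\zeta+\eta|$. Substitution in (7) gives
$$\Psi(\zeta)\le C\Big(\frac kb\Big)^{4p-2}\Big(n\langle u,\zeta\rangle^{2p}+k^{2p}L^{2p-2}|u|^2\Big).\tag{9}$$

The right side of (9) does not involve $S$, so we can average it over symmetries. Let $g$ be a uniformly random signed permutation of the coordinates. For independent uniform signs $\varepsilon_i$ and $p\in\{1,3\}$, we have $E(\sum a_i\varepsilon_i)^{2p}\le15(\sum a_i^2)^p$. Therefore
$$E\langle u,g\zeta\rangle^{2p}\le15\,E\Big(\sum_iu_i^2(g\zeta)_i^2\Big)^p\le15(L|\zeta|)^{2p-2}\,\frac{|u|^2|\zeta|^2}n.$$
Inserting this in (9) gives $E\Psi(g\zeta)\le Ck^2|u|^2(k^2L/b)^{2p-2}$.

Let $R=k^2L$. We use $p=1$ when $|\zeta|\le R$ and $p=3$ otherwise. By the invariance of $G$ and Lemma 2.1,
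$$\sum_\zeta G(\zeta)\Psi(\zeta)\le Ck^2|u|^2\Big(\sum_{|\zeta|\le R}G(\zeta)+\sum_{i\ge0}2^{-4i}\sum_{|\zeta|\le2^{i+1}R}G(\zeta)\Big)\le Ck^2R^2|u|^2.$$
Together with (8), this proves (6). □

### 4.1 Diagonal of a Cube

Distinct points of the diagonal $\{(i,\ldots,i):1\le i\le L\}$ are at distance at least $n$, so Theorem 4.1 applies with $k=\lceil n/2\rceil$. Stirling's formula gives $\binom{2n}k\ge c(256/27)^{n/2}/\sqrt n$, and $256/27>9$. We conclude that the bound in Corollary 4.9 of [2] cannot be made polynomial.

**Corollary 4.2.** *On the diagonal of $H$, DHR has $t_{\rm rel}\ge c\,3^n/L^2$ for every target.*

### 4.2 A Code Inside a Cube

Some sets are much slower than Theorem 4.1 requires. If $S$ consists of two points at distance $r\le n$, then (3) and Lemmas 2.1 and 2.2, with $j=r$, give $t_{\rm rel}\ge c\binom{2n}r/r^2$. A good code does better because each of its points has many others nearby.

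**Theorem 4.3.** *Let $k\ge1$ and $n\ge32k^4$. There is a set $S\subseteq\{1,2\}^n$ with minimum distance at least $2k$ such that, for every $L\ge2$ and $0<\epsilon<1$, DHR with the uniform target satisfies*
$$t_{\rm rel}\le(Cn)^k,\qquad\tau(\epsilon)\le(Cn)^k\log(n/\epsilon).$$

We first describe the set and prove a lemma. Let $N$ be the power of two with $n/2<N\le n$, so that $2k\le N^{1/4}$. Let $\mathbb F$ be the field with $N$ elements. Let $\Omega$ be the additive group of binary vectors indexed by $\mathbb F$. We embed $\Omega$ as an $N$-dimensional face of $\{1,2\}^n$, so that Hamming distance becomes $l_1$ distance. Put $A=\mathbb F_2\times\mathbb F^{k-1}$ and define
$$\sigma:\Omega\to A,\qquad\sigma(x)=\sum_{\alpha\in\mathbb F}x_\alpha\,(1,\alpha,\alpha^3,\ldots,\alpha^{2k-3}).$$
For $k=1$, only the first component is present.

The set $S=\ker\sigma$ is an extended BCH code, and $|S|\ge2^N/|A|\ge2$. Repeated squaring shows that every $x\in S$ satisfies $\sum_\alpha x_\alpha\alpha^i=0$ for $0\le i\le2k-2$. By the Vandermonde determinant, a nonzero $x\in S$ has at least $2k$ nonzero entries.

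Let $\omega$ be the uniform distribution on the $N$ unit vectors of $\Omega$, and let $\bar\omega$ be the average of $\omega$ and the point mass at $0$. Put $\mu=\omega^{*4k}*\bar\omega$, where $*$ denotes convolution.

**Lemma 4.4.** *There is a probability distribution $\nu\le2\mu$ on $\Omega$ under which $\sigma$ is uniformly distributed on $A$.*

*Proof.* Weil's bound [12, Theorem 5.38] states that a polynomial $g$ over $\mathbb F$ of odd degree satisfies
$$\Big|\sum_{\alpha\in\mathbb F}(-1)^{\operatorname{Tr}g(\alpha)}\Big|\le(\deg g-1)\sqrt N,$$
where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Let $\chi$ be a character of $A$ that is nontrivial on $\mathbb F^{k-1}$. By Weil's bound, the mean of $\chi\circ\sigma$ under $\omega$ has absolute value at most $2k/\sqrt N\le N^{-1/4}$. Its mean under $\mu$ therefore has absolute value at most $N^{-k}$. The only other nontrivial character is the parity, whose mean under $\bar\omega$, and hence under $\mu$, is zero.

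Fourier inversion now gives, for every $a\in A$,
$$\mu(\sigma^{-1}(a))\ge\frac{1-2N^{k-1}N^{-k}}{|A|}\ge\frac1{2|A|}.$$
To obtain $\nu$, rescale $\mu$ on each fiber of $\sigma$ to have mass $1/|A|$. □

*Proof of Theorem 4.3.* We construct a chain $W$ on $S$ that contracts entropy, and then compare $Q$ with $W$. For $x,y\in S$ and $v,w\in\Omega$, put
$$U(x,v)=\nu(x+v),\qquad M(v,w)=\bar\omega(v+w),\qquad V(w,y)=|A|\,\nu(w+y).$$
Every coset of $S$ has $\nu$-mass $1/|A|$. Hence all three matrices are stochastic, and each carries the uniform distribution to the uniform distribution. Let $W=UMV$.

Write $\mathrm{KL}(p)$ for the relative entropy of a distribution $p$ with respect to the uniform distribution on its space. It is convex, and it does not increase under a stochastic matrix that carries uniform to uniform [4]. The matrix $M$ replaces a uniformly chosen coordinate by a fair bit. Han's inequality [4] states that the average entropy of the $N$ marginals obtained by deleting one coordinate is at least $1-1/N$ times the joint entropy. With convexity, this gives $\mathrm{KL}(pM)\le(1-1/N)\mathrm{KL}(p)$. Consequently, for every distribution $p$ on $S$,
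$$\mathrm{KL}(pW)\le(1-1/N)\,\mathrm{KL}(p).\tag{10}$$

Since $\nu\le2\mu$, for all $x,y\in S$ we have
$$W(x,y)\le4|A|\,(\mu*\bar\omega*\mu)(x+y)\le8n^{k-1}\max_{8k\le m\le8k+3}\omega^{*m}(x+y).\tag{11}$$
Consider the event that the forward walk from $x$ stays in the embedded face for $m$ steps and is at $y$ after step $m$. Its probability is
$$\Big(\frac N{2n}\Big)^m\omega^{*m}(x+y)\ge4^{-m}\omega^{*m}(x+y).$$
Given this event, the expected size of the segment is at most $m+192$ by Lemma 2.1. Jensen's inequality shows that the candidate is then $y$ with probability at least $1/(m+192)$. This argument also covers $y=x$. Comparing with (11), we obtain
$$q_{xy}\ge\delta\,W(x,y)\quad\text{for all }x,y\in S,\qquad\delta^{-1}=8n^{k-1}4^{8k+3}(8k+195).$$

It follows that $Q=\delta W+(1-\delta)W'$, where $W'$ is stochastic and preserves the uniform distribution. By convexity and (10), $\mathrm{KL}(pQ)\le(1-\delta/N)\mathrm{KL}(p)$. A point mass has $\mathrm{KL}\le n$, and Pinsker's inequality bounds variation distance by $\sqrt{\mathrm{KL}/2}$. Hence
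$$\Delta(t)\le\sqrt n\,(1-\delta/N)^{t/2}.$$
Since $N/\delta\le(Cn)^k$, this proves the mixing time bound. Letting $t\to\infty$ in (4) gives $\lambda_1\le\sqrt{1-\delta/N}$, so $t_{\rm rel}\le2N/\delta$. □

Take $k=\lceil r/2\rceil$ in Theorems 4.1 and 4.3, and recall that $\binom{2n}k\ge(2n/k)^k$. This gives our first main result.

**Corollary 4.5.** *Fix $L$. For fixed $r$, $T_{\rm all}(r)=\Theta(n^{\lceil r/2\rceil})$. For $r=n^{o(1)}$, $T_{\rm all}(r)=n^{(1+o(1))\lceil r/2\rceil}$.*

## 5 DHR Mixing Time When Some Points Are Isolated

We first show that, in a rapidly mixing instance, highly isolated points must be rare.

**Proposition 5.1.** *For all $S$ and $\pi$, and $1\le j\le n$,*
$$\pi\{x:\mathcal I_x(S)\ge2j+1\}\le CnL^2\binom{2n}j^{-1}t_{\rm rel}.$$

*Proof.* Let $B$ be the set on the left. The spheres of radius $j$ around its points are disjoint. By Lemmas 2.2 and 2.1, every $y\in S$ satisfies
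$$\sum_{x\in B\setminus\{y\}}q_{yx}\le2\binom{2n}j^{-1}\sum_{v\in H}G(v-y)\le CnL^2\binom{2n}j^{-1}=:\beta.$$
If $\pi(x)\le1/2$ throughout $B$, summing (3) over $B$ gives $\gamma\pi(B)\le2\beta$. Otherwise choose $x\in B$ with $\pi(x)>1/2$. The right side of (3) is at most $(1-\pi(x))\beta$, so $\gamma\le2\beta$. □

For fixed $L$, the rule of thumb of [2] therefore holds in the following form: if $r\to\infty$ and the points of isolation index at least $r$ carry inverse polynomial probability, then mixing is superpolynomial.

The index $\mathcal I(S)$, however, can be determined by a single point of very small probability. We now reduce the study of $T_{\rm one}$ to a survival problem for one random walk. Let $h_x(r)$ be the probability that a walk from $x$ reaches distance $r$ from $x$ before leaving $H$. Put $\ell=\lceil L/2\rceil$, and let $x^*=(\ell,\ldots,\ell)$ be a central point of $H$.

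**Proposition 5.2.** *Let $r\ge1$ be an integer.*

1. *Every pair $(S,\pi)$ with $\mathcal I(S)\ge r$ has $t_{\rm rel}\ge\big(4\max_{x\in H}h_x(r)\big)^{-1}$.*
2. *If $r+L\le nL/9$, there is a set $S$ with $\mathcal I(S)\ge r$ such that, for the uniform target,*
$$t_{\rm rel}\le Cn^5L^5+\frac C{h_{x^*}(r+L)}.$$

*Proof.* Suppose $\mathcal I_x(S)\ge r$. Then $\sum_{y\ne x}q_{xy}\le2h_x(r)$, so the right side of (3) is at most $2h_x(r)\min\{\pi(x),1-\pi(x)\}$. This proves part 1.

For part 2, let $K=\{y\in H:d(y,x^*)\ge r+L\}$. Let $K'$ consist of the points of $H$ that differ from some point of $K$ in at most one coordinate. Take
$$S=K'\cup\{x^*\}.$$
Every point of $K'$ is at distance at least $r$ from $x^*$, so $\mathcal I(S)\ge r$. For a uniform point of $H$, the distance to $x^*$ has mean at least $2nL/9$ and never exceeds $nL/2$. Hence $|K|\ge2L^n/9$.

Fix a function $f$ on $S$, and let $\bar f$ be its average over $K$. Summing over unordered pairs, define
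$$D=\sum_{\{v,w\}\subseteq K':\ d(v,w)=1}(f(v)-f(w))^2,\qquad\mathcal E=\sum_{\{v,w\}\subseteq S}q_{vw}(f(v)-f(w))^2.$$
By (1), $D\le8n^2L^2\mathcal E$. We bound the sum of $(f-\bar f)^2$ over $K$, then over $K'$, and then at $x^*$.

Label each pair of points of $K$ as $y,y'$ with $d(y',x^*)\ge d(y,x^*)$. The numbers $|y_i'-\ell|-|y_i-\ell|$ have a nonnegative sum. Starting just after a minimal partial sum gives a cyclic order of the coordinates in which all partial sums are nonnegative. Change $y$ into $y'$ one coordinate at a time in this order, using unit steps. Whenever a coordinate has been completed, the current point is in $K$. The whole path thus lies in $K'$, and its length is at most $nL$.

An edge of the path and the cyclic order determine $n-1$ of the $2n$ entries of $(y,y')$. So each edge lies on at most $nL^{n+1}$ paths. By the Cauchy–Schwarz inequality,
$$\sum_{y\in K}(f(y)-\bar f)^2=\frac1{|K|}\sum_{\{y,y'\}\subseteq K}(f(y)-f(y'))^2\le5n^2L^2D.$$

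Next, join each $v\in K'$ along a coordinate line to a point $y(v)\in K$. The part of this line in $H$ lies in $K'$. Each such path has length at most $L$, each edge is used at most $L$ times, and each point of $K$ is chosen at most $nL$ times. Therefore
$$\sum_{v\in K'}(f(v)-\bar f)^2\le2L^2D+10n^3L^3D\le Cn^5L^5\,\mathcal E.\tag{12}$$

Finally, let $p=\sum_{y\in K'}q_{x^*y}$. Average the inequality
$$(f(x^*)-\bar f)^2\le2(f(x^*)-f(y))^2+2(f(y)-\bar f)^2$$
over $y\in K'$ with weights $q_{x^*y}/p$. Using (12), we get $(f(x^*)-\bar f)^2\le(2/p+Cn^5L^5)\mathcal E$. Adding (12) and applying the characterization (2) gives $t_{\rm rel}\le Cn^5L^5+2/p$.

It remains to bound $p$. The forward walk from $x^*$ reaches $K$ with probability $h_{x^*}(r+L)$. Condition on this event. By the Markov property at each visit to $x^*$, the conditional expected number of visits to $x^*$ before reaching $K$ is at most $G(0)$. The same bound holds for later visits, and for visits by the backward walk. Thus the segment contains at most $144$ copies of $x^*$ in conditional expectation, and it contains at least one other point. Jensen's inequality gives $p\ge h_{x^*}(r+L)/145$. □

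### 5.1 Cubes of Fixed Side

A walk from $x^*$ must move some coordinate at least $\ell$ times before it can leave $H$. When $\ell\ge2$ and $n$ is large, it can move many different coordinates before this happens. To quantify this, define
$$\Phi(r)=\begin{cases}r\log2,&L=2,\\[4pt] \dfrac{a_L\,n}{\ell!}\Big(\dfrac r{2n}\Big)^{\ell},&L\ge3,\end{cases}$$
where $a_L=1$ for even $L$ and $a_L=2$ for odd $L$.

**Theorem 5.3.** *Fix $L$ and let $n\to\infty$. If $r\to\infty$ and $r=o(n)$, then*
$$c\,e^{(1-o(1))\Phi(r)}\le T_{\rm one}(r)\le Cn^5L^5+C\,e^{(1+o(1))\Phi(r)}.$$
*Consequently, for any sequence $r=r(n)$ of positive integers, $T_{\rm one}(r)$ is polynomially bounded for large $n$ if and only if $r=O(n^{1-1/\ell}(\log n)^{1/\ell})$.*

*Proof.* Put $R=r+L$. By Proposition 5.2, the displayed bounds follow from
$$\max_xh_x(r)\le2e^{-(1-o(1))\Phi(r)},\qquad h_{x^*}(R)\ge\tfrac12e^{-(1+o(1))\Phi(r)}.\tag{13}$$

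Suppose first that $L\ge3$, and use continuous time. As $s\to0$, the probability that $i+Y$ leaves $\{1,\ldots,L\}$ by time $s$ is
$$(1+O(s))\left[\frac{(s/2)^i}{i!}+\frac{(s/2)^{L+1-i}}{(L+1-i)!}\right].$$
Both its minimum over $i$ and its value at $i=\ell$ are asymptotic to $a_L(s/2)^\ell/\ell!$. By independence of the coordinates, the probability of staying in $H$ until a time asymptotic to $r$ is at most $e^{-(1-o(1))\Phi(r)}$ from any point. From $x^*$, it equals $e^{-(1+o(1))\Phi(r)}$.

To reach distance $r$, the walk must make its first $r$ jumps inside $H$. Independently of its sequence of positions, it makes at most $r$ jumps by time $r$ with probability at least $1/2$. This proves the first bound in (13).

For the second bound, choose $s\sim r/n$ with $se^{-s}=R/n$. Condition the walk from $x^*$ to stay in $H$ until time $ns$. The coordinates remain independent. Each differs from $\ell$ at that time with probability at least $se^{-s}$, because a single jump from $\ell$ cannot leave the interval. A binomial variable with integer mean $R$ has median $R$. So the distance is at least $R$ with conditional probability at least $1/2$, as required.

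Now suppose $L=2$. Each step leaves $H$ with probability exactly $1/2$, so $h_x(r)\le2^{-r}$. Let $m=R+\lceil16R^2/n\rceil$. Then $m\sim r$, and $m\le2R$ for large $n$. Conditioned on making $m$ steps inside $H$, the walk flips a uniformly chosen coordinate at each step. The expected number of steps toward the start is at most $m^2/n\le4R^2/n$. With probability at least $1/2$ there are at most $8R^2/n$ such steps, and then the final distance is at least $R$. Hence $h_{x^*}(R)\ge2^{-m-1}$, which proves (13).

For the last assertion, note that $\Phi(r)=O(\log n)$ exactly when $r=O(n^{1-1/\ell}(\log n)^{1/\ell})$. Since $T_{\rm one}$ is nondecreasing, we may truncate $r$ to lie between $\lceil\log n\rceil$ and $\lfloor n/\log n\rfloor$, where the displayed bounds apply. □

For example, on $\{1,2,3\}^n$ there are rapidly mixing sets of isolation index $\sqrt{n\log n}$, and none of a larger order.

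### 5.2 Cubes of Growing Side

When $L$ grows faster than $\log n$, each coordinate makes many steps before the walk leaves $H$. The threshold then has a different form.

**Theorem 5.4.** *Suppose $L/\log n\to\infty$ and $L\le n^{O(1)}$. Fix $\kappa>0$, and let*
$$r=\left\lceil\frac{\kappa\,nL}{\sqrt{4\pi\log n}}\right\rceil.$$
*If $\kappa<1$, then $T_{\rm one}(r)=O(n^5L^5)$. If $\kappa>1$, then $T_{\rm one}(r)=\exp\big(n^{1-1/\kappa^2+o(1)}\big)$.*

*Proof.* Fix $b>0$ and put $s=b^2L^2/(8\log n)$. Then $s\to\infty$, $\sqrt s=o(\ell)$ and $\ell=o(s)$. In this range, Cramér's moderate deviation theorem [16, Chapter VIII] gives $\log P(Y_s\ge\ell)\sim-\ell^2/(2s)$. That is,
$$P(Y_s\ge\ell)=n^{-1/b^2+o(1)}.$$
From any initial position, a rate one walk leaves $\{1,\ldots,L\}$ by time $s$ with at least this probability. From position $\ell$, the reflection principle bounds the exit probability by four times this value. Hence the probability that the $n$-dimensional walk stays in $H$ until time $ns$ is at most
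$$\exp\big(-n^{1-1/b^2+o(1)}\big)\tag{14}$$
from every point, and is of this form from $x^*$.

The variables $Y_s/\sqrt s$ converge to a standard normal variable, and each of their exponential moments stays bounded. Thus $E|Y_s|\sim\sqrt{2s/\pi}$, and
$$nE|Y_s|\sim(b/\kappa)\,r.$$

Take $b<\kappa$. The distance $Z_t$ of the unstopped walk from its start is a submartingale, and $Z_{ns}$ is a sum of $n$ independent copies of $|Y_s|$. Doob's inequality gives
$$P\Big(\sup_{t\le ns}Z_t\ge r\Big)\le e^{-\theta r/\sqrt s}\big(Ee^{\theta|Y_s|/\sqrt s}\big)^n=e^{-\Omega(n)}$$
for a sufficiently small fixed $\theta>0$. A walk that reaches distance $r$ inside $H$ must either do so by time $ns$ or stay in $H$ until that time. So $\max_xh_x(r)$ is at most $e^{-\Omega(n)}$ plus (14).

Now take $b>\kappa$, and condition the walk from $x^*$ to stay in $H$ until time $ns$. The coordinates remain independent, and each is conditioned on an event of probability $1-o(1)$. Their absolute displacements therefore have mean $(1+o(1))E|Y_s|$ and variance $O(s)$. Since $L=o(r)$, Chebyshev's inequality shows that $Z_{ns}\ge r+L$ with conditional probability tending to one. Hence $h_{x^*}(r+L)$ is at least half of a quantity of the form (14).

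Proposition 5.2 applies because $r+L=o(nL)$. If $\kappa<1$, choose $b\in(\kappa,1)$, for which (14) tends to one. If $\kappa>1$, let $b$ approach $\kappa$ from each side. □

## 6 Conclusions

We have determined the best performance of DHR under two kinds of isolation. When all points are at distance at least $r$ from one another, with $r$ and $L$ fixed, no choice of set or target gives a relaxation time of smaller order than $n^{\lceil r/2\rceil}$. Extended BCH codes attain that order. A single point can be far more isolated, and Theorems 5.3 and 5.4 give the thresholds for polynomial mixing.

Two finer questions remain open. We do not know the optimal dependence on $L$ in Theorem 4.1. Also, for fixed $r\ge3$ and $L$, we place the best *mixing* time on sets of minimum distance $r$ between orders $n^{\lceil r/2\rceil}$ and $n^{\lceil r/2\rceil}\log n$, but do not decide whether the logarithm is necessary.

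## References

[1] B. Barak, P. Gopalan, J. Håstad, R. Meka, P. Raghavendra and D. Steurer. Making the long code shorter, with applications to the Unique Games Conjecture. arXiv:1111.0405, 2011.

[2] S. Baumert, A. Ghate, S. Kiatsupaibul, Y. Shen, R. L. Smith and Z. B. Zabinsky. Discrete Hit-and-Run for sampling points from arbitrary distributions over subsets of integer hyperrectangles. *Operations Research*, 57:727–739, 2009. Statement numbers refer to the manuscript of January 21, 2008.

[3] Y. Chen and R. Eldan. Hit-and-run mixing via localization schemes. arXiv:2212.00297, 2022.

[4] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, second edition. Wiley, 2006.

[5] J. A. Fill and S. Janson. Positive autocorrelation at unit lag for stationary random walk Metropolis-Hastings in $R^d$. arXiv:2601.19323, 2026.

[6] P. Gopalan, S. Vadhan and Y. Zhou. Locally testable codes and Cayley graphs. arXiv:1308.5158, 2013.

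[7] S. M. Johnson. A new upper bound for error-correcting codes. *IRE Transactions on Information Theory*, 8:203–207, 1962.

[8] T. Kaufman and S. Litsyn. Almost orthogonal linear codes are locally testable. *Proceedings of the 46th IEEE Symposium on Foundations of Computer Science*, 2005.

[9] Y. Kook and S. S. Vempala. Spectral gaps of Hit-and-Run and Coordinate Hit-and-Run. arXiv:2608.16878, 2026.

[10] A. Laddha and S. Vempala. Convergence of Gibbs sampling: Coordinate Hit-and-Run mixes fast. arXiv:2009.11338, 2020.

[11] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, second edition. American Mathematical Society, 2017.

[12] R. Lidl and H. Niederreiter. *Finite Fields*, second edition. Cambridge University Press, 1997.

[13] L. Lovász and S. Vempala. Hit-and-run from a corner. *SIAM Journal on Computing*, 35:985–1005, 2006.

[14] H. O. Mete, Y. Shen, Z. B. Zabinsky, S. Kiatsupaibul and R. L. Smith. Pattern discrete and mixed Hit-and-Run for global optimization. *Journal of Global Optimization*, 50:597–627, 2011.

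[15] B. Morris and A. Sinclair. Random walks on truncated cubes and sampling 0-1 knapsack solutions. *SIAM Journal on Computing*, 34:195–226, 2004.

[16] V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.
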